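# The Autocorrelation Range of Neural Negative Binomial INGARCH Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Softplus and neural responses were introduced into INGARCH modeling to widen the range of serial dependence that count models can represent. This study determines how far that range extends. For real-valued series with nondegenerate innovations, the only restriction on a spectral density $f$ is Szegő's condition $\log f\in L^1$. For conditionally negative binomial counts, we show that the critical exponent is $2$. If $f$ has a Hölder minorant whose logarithm lies in $L^r$ for some $r>2$, then ergodic and invertible neural INGARCH(1,1) models, all with the same dispersion parameter, reproduce the autocorrelations exactly up to any prescribed lag. For every $r<2$ this fails, whatever the response function, because every such process has spectral mass at least $\exp(-C\eta^{-1/2})$ in the band $[-\eta,\eta]$. All ARMA autocorrelation functions are covered, including the non-invertible ones, and the dispersion parameter they require is determined up to constants depending only on the orders.

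## 1. Introduction

The INGARCH model of Ferland et al. (2006) and its negative binomial (NB) version (Zhu, 2011) describe a count through a conditional mean that is linear in the past. Their autocorrelation function (ACF) obeys ARMA-type recursions. However, the mean must stay positive, and the resulting sign constraints exclude negative autocorrelation.

Several response functions have been proposed to remove this restriction. Weiß et al. (2022) introduced the softplus INGARCH model, and Weiß and Zhu (2024) a Tobit version. In both cases, numerical evidence indicates that the ACF is often close to that of the corresponding linear model. Jahn (2023) replaced the linear predictor by a neural network. Andrews and Balakrishna (2025) studied the softplus and neural models with an NB conditional distribution. They found that the linear moment formulae lose accuracy under strong negative dependence, and that their fitted neural models left seasonal autocorrelation in the residuals. Later work has treated softplus models with unit roots (Lu and Zhu, 2026) and estimation rates for deep NB autoregressions (Huang, 2026).

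These findings leave a basic question open. When a model misses an autocorrelation pattern, can a better response function repair it, or does the conditional distribution rule the pattern out?

Related questions have been studied for other constructions. Jia et al. (2023) and Kong and Lund (2023) examine the correlations compatible with a prescribed marginal distribution. Borichev et al. (2018) show that a stationary integer-valued process with a gap in its spectrum is periodic. In the latent-intensity models of Zeger (1988), the spectrum of the counts is that of the intensity plus white noise. It is therefore elementary to produce, with a latent intensity, spectral densities that are bounded away from zero. That device cannot produce a spectral zero, even for the ACF with $\rho(1)=-1/2$ and $\rho(k)=0$ for $k\ge2$, and it does not give an observation-driven model.

In this paper we treat all response functions at once. Section 2 derives restrictions that hold for every conditionally NB process. The main one is a lower bound on the low-frequency spectrum that does not follow from Szegő's condition. Section 3 constructs processes with a prescribed spectrum and shows that the exponent in this bound is optimal. Section 4 proves that neural models of order (1,1) reproduce finitely many moments of any conditionally NB process to arbitrary accuracy, and exactly away from the boundary of the feasible set. Section 5 combines these results into the main theorem. To our knowledge, neither the spectral restriction nor the matching construction has appeared before.

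## 2. Negative binomial processes and their autocorrelations

### 2.1 The general model

Let $NB(n,\lambda)$ have mean $\lambda$, variance $\lambda+\lambda^2/n$ and mass function $\mathrm{nb}(x;\lambda)$. It is the Poisson law with random mean $\lambda G$, where $G$ is gamma distributed with shape $n$ and mean one. The value $n=\infty$ denotes the Poisson law.

**Definition 2.1.** An *NB process* with dispersion parameter $n\in(0,\infty]$ is a strictly stationary sequence $(X_t,\lambda_t)_{t\in\mathbb Z}$ with $\lambda_t\ge0$, $E\lambda_t^2<\infty$ and
$$X_t\mid\mathscr G_{t-1}\sim NB(n,\lambda_t),\qquad \mathscr G_{t-1}=\sigma(X_s,\lambda_{s+1}:s\le t-1).$$

This class contains every stationary NB-INGARCH model with finite variance, whatever its orders and response. It also contains latent-intensity models, and periodic models with a uniformly distributed phase.

We write $\mu$, $v$ and $\rho$ for the mean, variance and ACF of $X_t$, and assume $\mu>0$ whenever $\rho$ is mentioned. Then
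$$v=\mu+\mu^2/n+(1+1/n)\operatorname{Var}\lambda_0. \tag{2.1}$$
Let $m$ be normalized Lebesgue measure on the circle $\mathbb T=(-\pi,\pi]$. Write $\rho(k)=\int e^{ik\omega}F(d\omega)$, and let $f$ be the density with respect to $m$ of the absolutely continuous part of $F$. By the Kolmogorov–Szegő formula, the one-step linear prediction variance divided by $v$ is
$$\sigma^2(\rho)=\exp\int\log f\,dm .$$

### 2.2 Restrictions imposed by the dispersion

**Theorem 2.1.** *Every NB process with $n<\infty$ satisfies*
$$\sigma^2(\rho)>\frac1{n+1}\qquad\text{and}\qquad\rho(k)>-\frac n{n+1}\quad(k\ge1).$$
*The second bound is asymptotically sharp at both ends. If $\underline\rho(n)$ is the infimum of $\rho(1)$ over NB processes, then $\underline\rho(n)\sim-n$ as $n\to0$, and $1+\underline\rho(n)\sim1/n$ as $n\to\infty$.*

*Proof.* Put $s=E(X_0-\lambda_0)^2=\mu+E\lambda_0^2/n$. No linear predictor improves on $\lambda_0$, so $\sigma^2(\rho)v\ge s$. Also $v=s+\operatorname{Var}\lambda_0<(n+1)s$. This proves the first bound.

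Suppose $\rho(k)=-r<0$. Since $EX_0X_k\ge0$, we have $rv\le\mu^2$. Since $\operatorname{Cov}(X_0,X_k)=\operatorname{Cov}(X_0,\lambda_k)$, we have $r^2v\le\operatorname{Var}\lambda_0$. Substitution in (2.1) gives $(n+1)r^2+r<n$, that is, $r<n/(n+1)$.

For small $n$, take $\lambda_t=\mathbf 1\{X_{t-1}=0\}$. Then $EX_0X_1=0$ and $1\ge\mu\ge\mathrm{nb}(0;1)\to1$. Hence $\rho(1)=-\mu/(2+1/n-\mu)\sim-n$.

For large $n$, fix $\delta\in(0,1)$ and an integer $M\geq 1$. Take $\mu=n^2$ and a symmetric random sign $\xi$. For $t\ge1$, put $e_t=(X_t-\lambda_t)/\mu$, and let $d_t$ be $e_t\mathbf 1\{|e_t|\le\delta/(2M)\}$ minus its conditional mean given the past. With $d_t=0$ for $t\le0$, define
$$\lambda_t=\mu\Big\{1+(1-\delta)(-1)^t\xi+\sum_{k=1}^M(-1)^k(1-k/M)d_{t-k}\Big\}.$$
Then $0\le\lambda_t\le2\mu$ and $E\lambda_t=\mu$, so $Ed_t^2\le Ee_t^2\le(2+o(1))/n$. Lemma A.2 gives $E(e_t-d_t)^2=O(n^{-2})$. Moreover,
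$$\frac{X_t+X_{t-1}}\mu-2=e_t+(e_{t-1}-d_{t-1})-\frac1M\sum_{k=1}^M(-1)^kd_{t-k}.$$
The mean square of this expression is at most $(2+o(1))(1+1/M)/n$, while $\operatorname{Var}(X_t/\mu)\ge(1-\delta)^2$. Lemma A.1 therefore yields an NB process with
$$1+\rho(1)\le\frac{(1+o(1))(1+1/M)}{(1-\delta)^2\,n}.$$
Finally let $M\to\infty$ and $\delta\to0$. ∎

**Remark 2.1.** The moment comparisons of Andrews and Balakrishna (2025) use $n=3$. For a first-order model without feedback, the linear formulae give $\rho(1)=\alpha_1$ and a finite variance whenever $\alpha_1^2<3/4$. By Theorem 2.1, no response function produces the values in $(-\sqrt3/2,-3/4]$.

### 2.3 A lower bound for the spectrum

Theorem 2.1 might suggest that any ACF with $\sigma^2(\rho)>0$ becomes possible once $n$ is large. The next theorem shows that this is false. A very large count can be offset only slowly, because later counts cannot fall below zero.

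**Theorem 2.2.** *For each $n<\infty$ there is a constant $C_n$ such that every NB process with dispersion parameter $n$, whatever its mean, satisfies*
$$F([-\eta,\eta])\ge\exp(-C_n\eta^{-1/2}),\qquad0<\eta\le1. \tag{2.2}$$

*Proof. Step 1: a band-limited filter.* We use a power of the function underlying the Kaiser window (Kaiser and Schafer, 1980). Let $S(\zeta)=\sin\sqrt\zeta/\sqrt\zeta$, which is entire, and put
$$b=\eta/4,\qquad N=\lceil\eta^{-3/2}\rceil,\qquad y(t)=S\big(b^2t(t+2N)\big)^4 .$$
On the real line, $y$ is nonnegative and symmetric about $-N$, with $y(0)=1$. For $t>0$ we have $y(t)\le\min\{1,(2b^2Nt)^{-2}\}$. On $[-2N,0]$ we have $y(t)\le e^{4bN}$. Hence
$$s_+:=\sum_{k\ge0}y(k)\le1+\frac1{b^2N}\le17\eta^{-1/2},\qquad\sum_{k\in\mathbb Z}y(k)\le e^{C\eta^{-1/2}}.$$
The function $y$ is integrable and has exponential type at most $4b=\eta$. By the Paley–Wiener theorem and Poisson summation, $\sum_ky(k)e^{ik\omega}$ vanishes for $\eta<|\omega|\le\pi$. Thus $Y=\sum_ky(k)X_k$ satisfies
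$$\operatorname{Var}Y\le v\,e^{2C\eta^{-1/2}}F([-\eta,\eta]). \tag{2.3}$$

*Step 2: a tail estimate.* If $X\sim NB(n,\lambda)$ and $K\ge1$, then
$$E\{(X-K\lambda)^+\}^2\ge e^{-C_n'K}EX^2, \tag{2.4}$$
where $C_n'$ does not depend on $\lambda$ or $K$. If $K\lambda\le1/2$, this follows from $(X-K\lambda)^+\ge X/2$. Otherwise $EX^2\le(2K+1+1/n)\lambda^2$. Jensen's inequality given $G$ bounds the left side of (2.4) below by $\lambda^2P(G\ge K+1)$, and this gamma tail is at least $e^{-C_n''K}$.

*Step 3: use of positivity.* Let $W=\sum_{k\ge0}y(k)X_k$, so that $W\ge X_0$. Put
$$\overline W=E[W\mid\mathscr G_{-1}]=\sum_{k\ge0}y(k)E[\lambda_k\mid\mathscr G_{-1}].$$
Then $\|\overline W\|_i\le s_+\|\lambda_0\|_i$ for $i=1,2$. Take $K=34\eta^{-1/2}$ and $D=\{\overline W\le K\lambda_0\}\in\mathscr G_{-1}$. For $i=1,2$,
$$E[\lambda_0^i\mathbf 1_{D^c}]\le K^{-i}E\overline W^{\,i}\le\tfrac12E\lambda_0^i .$$
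Since $E[X_0^2\mid\mathscr G_{-1}]=\lambda_0+(1+1/n)\lambda_0^2$, it follows that $E[X_0^2\mathbf 1_D]\ge v/2$. The difference $Y-W$ is $\mathscr G_{-1}$-measurable, so (2.4) gives
$$\operatorname{Var}Y\ge E(W-\overline W)^2\ge E\big[\{(X_0-K\lambda_0)^+\}^2\mathbf 1_D\big]\ge\tfrac12e^{-C_n'K}v.$$
Comparison with (2.3) proves the theorem. ∎

**Remark 2.2.** For $n=\infty$ the argument gives $F([-\eta,\eta])\ge\exp\{-C\eta^{-1/2}\log(2/\eta)\}$, with $C$ depending on the process. Indeed, choose $R$ with $P(1/R\le\lambda_0\le R)\ge2/R$. By Markov's inequality, this event and $\{\overline W\le R\mu s_+\}$ occur together with probability at least $1/R$. On their intersection, the conditional probability that $X_0\ge R\mu s_++1$ is at least $\exp\{-Cs_+\log(2+s_+)\}$.

We next show that the exponent $1/2$ cannot be lowered.

## 3. A negative binomial process with a prescribed spectrum

### 3.1 A family of filters

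**Definition 3.1.** An even function $w:\mathbb T\to[0,1]$ is *admissible* if it is Hölder continuous, with exponent $\beta\in(0,1]$ and constant $B$, and
$$J(w)=\int_0^\infty m\{w<e^{-y}\}^{1/2}\,dy<\infty .$$

By Markov's inequality, $J(w)$ is finite if $\log w\in L^r$ for some $r>2$. In this section, $c$ and $C$ denote positive constants depending only on $\beta$ and on upper bounds for $B$ and $J(w)$.

Each innovation will be offset by adjustments to later conditional means, as in noise shaping for quantizers (see Güntürk, 2003). Here the innovations are unbounded, while the conditional mean must stay positive. We therefore need a sequence of filters that demand smaller and smaller adjustments.

**Lemma 3.1.** *Let $w$ be admissible. For $j\ge0$ there are numbers $\delta_j\ge c2^{-j}$ with $\sum_j\delta_j=1/8$, and real sequences $(\psi_k^j)_{k\ge0}$ with $\psi_0^j=1$, such that*

*(a) $\big|\sum_k\psi_k^je^{ik\omega}\big|^2\le Ce^{2^j}w(\omega)$ almost everywhere;*

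*(b) $\sup_{k\ge1}|\psi_k^j|+\sum_{k\ge1}(\psi_k^j)^2\le C\delta_j^22^{-j}$;*

*(c) $\sum_{k\ge K}(\psi_k^j)^2\le Ce^{2^j}K^{-\beta/3}$ for all $K\ge2$.*

*Proof.* Put $u=\log(1/w)$, $w_j=\min\{1,e^{2^j}w\}$ and
$$\gamma_j=-\int\log w_j\,dm=\int_{2^j}^\infty m\{u>y\}\,dy .$$
The numbers $a_i=2^im\{u>2^i\}^{1/2}$ satisfy $\sum_{i\ge0}a_i\le2J(w)$ and $\gamma_j\le\sum_{i\ge j}2^{-i}a_i^2$. Hence
$$\sum_j(2^j\gamma_j)^{1/2}\le\sum_j\sum_{i\ge j}2^{-(i-j)/2}a_i\le C.$$
Take $\delta_j$ proportional to $(2^j\gamma_j)^{1/2}+2^{-j}$, with sum $1/8$. Then $\delta_j\ge c2^{-j}$ and $\gamma_j\le C\delta_j^22^{-j}\le C$.

Let $O_j(z)=\sum_ko_kz^k$ be the outer function on the unit disc with boundary modulus $w_j^{1/2}$ and $o_0=e^{-\gamma_j/2}$. It is bounded by one, and its coefficients are real because $w_j$ is even. Set $\psi_k^j=o_k/o_0$. Then (a) is immediate.

Parseval's identity gives $\sum_{k\ge1}o_k^2\le1-o_0^2\le\gamma_j$. Wiener's inequality (see Bohr, 1914) states that the coefficients of an analytic function bounded by one satisfy $|o_k|\le1-|o_0|^2$ for $k\ge1$. Together these prove (b).

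Part (c) is an elementary form of the smoothness theorem of Havin and Shamoyan (1970). Let $r=1-1/K$, and let $P_r$ be the Poisson kernel. Then
$$|O_j(re^{i\omega})|^2=\exp\int P_r(\omega-\omega')\log w_j(\omega')\,m(d\omega').$$
Within distance $K^{-1/3}$ of $\omega$, we have $w_j\ge w_j(\omega)-Be^{2^j}K^{-\beta/3}$. Outside that arc, $P_r\le CK^{-1/3}$. Since $\log w_j\le0$ and $\gamma_j\le C$,
$$|O_j(re^{i\omega})|^2\ge\big(w_j(\omega)-Be^{2^j}K^{-\beta/3}\big)^+e^{-CK^{-1/3}}\ge w_j(\omega)-Ce^{2^j}K^{-\beta/3}.$$
Integration gives $\sum_ko_k^2(1-r^{2k})\le Ce^{2^j}K^{-\beta/3}$. For $k\ge K$ we have $1-r^{2k}\ge1-e^{-2}$, which proves (c). ∎

### 3.2 Construction of the process

**Theorem 3.1.** *Let $w$ be admissible. There is $C_0\ge1$, depending only on $\beta$ and on upper bounds for $B$ and $J(w)$, with the following property. Suppose that $\nu:=1/n+1/\mu\le1/C_0$, and let $A$ be an even measure on $\mathbb T$ with*
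$$A\ge C_0\nu\,w\,m,\qquad A(\mathbb T)\le1/32 .$$
*Then there is an NB process with dispersion parameter $n$, mean $\mu$ and $\lambda_t\in[\mu/2,3\mu/2]$ such that*
$$\operatorname{Cov}(X_0,X_k)=\mu^2\int e^{ik\omega}A(d\omega)\qquad\text{for all }k.$$

*Proof.* Let $\mathcal A$ be the set of spectral measures of $X_t/\mu-1$, taken over all NB processes with dispersion parameter $n$, mean $\mu$ and $\lambda_t\in[\mu/2,3\mu/2]$. By Lemma A.1, $\mathcal A$ is convex and weakly closed. Steps 1–3 prove the following claim, for a suitable $C_0$.

> For every even measure $H\geq0$ with $H(\mathbb T)\le1/32$, there is an even function $S$ with $0\le S\le C_0\nu w$ and $H+S\,m\in\mathcal A$.

*Step 1: the recursion.* Let $Z_t=\{2H(\mathbb T)\}^{1/2}\cos(\Omega t+U)$, where $\Omega\sim H/H(\mathbb T)$ and $U\sim m$ are independent. If $H=0$, take $Z_t=0$. Then $Z$ has mean zero and spectral measure $H$, and $|Z_t|\le1/4$. Write $E_t$ for expectation given $\Omega,U,X_1,\dots,X_t$.

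We define counts $X_t$ and martingale differences $d_t^j$, $j\ge0$, recursively for $t\ge1$. The adjustment that level $j$ has scheduled by time $t$ for a date $T>t$ is
$$M_t^j(T)=\sum_{s=1}^t\psi_{T-s}^jd_s^j,\qquad M_0^j(T)=0 .$$
At time $t$, draw $X_t\sim NB(n,\lambda_t)$ with
$$\lambda_t=\mu\Big\{1+Z_t+\sum_{j\ge0}M_{t-1}^j(t)\Big\}, \tag{3.1}$$
and put $e_t=(X_t-\lambda_t)/\mu$.

Call level $j$ *open* at time $t$ if $|M_{t-1}^j(T)|\le\delta_j$ for all $T>t$. This is known before $X_t$ is drawn. By Lemma 3.1(b), we can fix $c_1\in(0,1]$ so that $2c_12^j\sup_{k\ge1}|\psi_k^j|\le\delta_j$ for all $j$. Let $L_t$ be the lowest open level $j$ with $|e_t|\le c_12^j$, and let $L_t=\infty$ if there is none. Set
$$d_t^j=e_t\mathbf 1\{L_t=j\}-E_{t-1}\big[e_t\mathbf 1\{L_t=j\}\big].$$

If level $j$ is not open, then $d_t^j=0$. If it is open, then $|d_t^j|\le2c_12^j$, so each of its scheduled adjustments changes by at most $\delta_j$. By induction, $|M_t^j(T)|\le2\delta_j$ for all $T>t$. The sum in (3.1) is therefore at most $1/4$ in absolute value. Thus the recursion is well defined, and $\lambda_t\in[\mu/2,3\mu/2]$.

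*Step 2: high levels are rarely used.* For $K\ge2$, let
$$B_{j,K}=\max\Big\{\sup_{k\ge K}|\psi_k^j|,\ \sum_{k\ge K}(\psi_k^j)^2\Big\}.$$
Lemma 3.1 gives $B_{j,K}\le C\min\{\delta_j^22^{-j},\,e^{2^j}K^{-\beta/6}\}$. Since $\delta_j\ge c2^{-j}$,
$$\delta_j^2/B_{j,K}\ge c\big(2^j+e^{-3\cdot2^j}K^{\beta/6}\big).$$
The sum $M_{t-1}^j(t-1+K)$ involves only the coefficients $\psi_k^j$ with $k\ge K$. Lemma A.2 and a union bound over $K$ give, for $\nu\le1$,
$$P(\text{level }j\text{ is not open at }t)\le2e^{-c2^j/\nu}\sum_{K\ge2}\exp\big(-ce^{-3\cdot2^j}K^{\beta/6}\big)\le Ce^{C2^j-c2^j/\nu}.$$
The same lemma gives $P(|e_t|>c_12^j)\le2e^{-c2^j/\nu}$. If $L_t>j$, one of these two events occurs. Hence, for $\nu$ below a suitable constant,
$$P(L_t>j)\le Ce^{-c2^j/\nu}\qquad\text{for all }t\text{ and }j.$$
In particular $L_t<\infty$ almost surely, and so $\sum_jd_t^j=e_t$. Since $Ee_t^4\le C\nu^2$, the Cauchy–Schwarz inequality shows that $\tau_j^2:=\sup_tE(d_t^j)^2$ satisfies
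$$\tau_0^2\le C\nu,\qquad\tau_j^2\le C\nu e^{-c2^j/\nu}\quad(j\ge1).$$
Reducing the upper bound on $\nu$ once more, we obtain
$$\sum_{j\ge0}\tau_j\,e^{2^{j-1}}\le C\sqrt\nu. \tag{3.2}$$

*Step 3: the spectrum.* Because $\psi_0^j=1$, equation (3.1) gives
$$X_t/\mu-1=Z_t+\sum_jN_t^j,\qquad N_t^j=\sum_{s=1}^t\psi_{t-s}^jd_s^j .$$
Each $N^j$ has mean zero and is uncorrelated with $Z$. Let $a(\omega)=\sum_{k\ge0}a_ke^{ik\omega}$ be a finite sum. Orthogonality of martingale differences, Parseval's identity and Lemma 3.1(a) give
$$E\Big|\sum_ka_kN_{t+k}^j\Big|^2\le C\tau_j^2e^{2^j}\int|a|^2w\,dm .$$
By Minkowski's inequality and (3.2), for $C_0$ large enough,
$$0\le E\Big|\sum_ka_k(X_{t+k}/\mu-1)\Big|^2-\int|a|^2dH\le C_0\nu\int|a|^2w\,dm .$$
These bounds hold for every $t$. They pass to the stationary process supplied by Lemma A.1, which has mean $\mu$. Every nonnegative continuous function on $\mathbb T$ is a uniform limit of functions $|a|^2$. The spectral measure of that process therefore lies between $H$ and $H+C_0\nu w\,m$. This proves the claim.

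*Step 4: exact matching.* Start from $S_0=0$. Given an even $S_i$ with $0\le S_i\le C_0\nu w$, apply the claim to the nonnegative measure $H=A-S_i\,m$. This yields $S_{i+1}$, obeying the same bounds, with
$$A+(S_{i+1}-S_i)\,m\in\mathcal A .$$
Averaging over $i=0,\dots,N-1$ shows that $A+N^{-1}S_N\,m\in\mathcal A$. Letting $N\to\infty$ gives $A\in\mathcal A$. ∎

The process just constructed uses auxiliary randomness and need not be ergodic. The next section removes both features, for any finite number of lags.

## 4. A neural negative binomial INGARCH(1,1) realization

Let $sp(x)=\log(1+e^x)$ and $\mathrm{sig}(x)=1/(1+e^{-x})$, and let $\mathscr F_{t-1}=\sigma(X_s:s<t)$. The neural NB-INGARCH(1,1) model of Andrews and Balakrishna (2025) is
$$X_t\mid\mathscr F_{t-1}\sim NB(n,\lambda_t),\qquad\lambda_t=g(X_{t-1},\lambda_{t-1}),$$
$$g(x,\lambda)=sp\Big(\sum_{l=1}^Lu_l^1\,\mathrm{sig}(u_{1l}^0+u_{2l}^0x+u_{3l}^0\lambda)\Big). \tag{4.1}$$

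**Definition 4.1.** The model is *regular* if there is a compact interval $I\subset(0,\infty)$ with $g(\mathbb N_0\times I)\subset I$ such that:

(i) there is exactly one stationary solution with $\lambda_t\in I$, it is ergodic, and its $\lambda_t$ is $\mathscr F_{t-1}$-measurable;

(ii) the recursion run on the observed counts from any starting value in $I$ approaches $\lambda_t$ exponentially fast, almost surely.

Fix $n\in(0,\infty]$, a lag $h$, and a function $\phi$ from $\mathbb N_0^{h+1}$ to a Euclidean space with $|\phi(x)|\le C(1+|x|^2)$. Let $\mathcal M_\phi$ be the set of values of $E\phi(X_0,\dots,X_h)$ over all NB processes with dispersion parameter $n$. This set is convex, since mixtures of NB processes are NB processes.

**Theorem 4.1.** *Every point in the relative interior of $\mathcal M_\phi$ is attained exactly by a regular neural NB-INGARCH(1,1) model with dispersion parameter $n$.*

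The proof uses two known ideas. A randomized strategy is a mixture of deterministic ones (Kuhn, 1953), and a recurrent network can stably emulate a finite automaton (Omlin and Giles, 1996). Here the state of the automaton is stored in the conditional mean itself.

*Proof.* Let $z^*$ be the given point, and let $d$ be the dimension of $\mathcal M_\phi$.

*Step 1: finitely many conditional means.* Take any NB process, and let $Q_\lambda$ be the quantile function of $NB(n,\lambda)$. The randomized probability integral transform gives a stationary representation $X_t=Q_{\lambda_t}(U_t)$, where $U_t$ is uniform and independent of $\lambda_t$ and of the past.

Choose positive functions $\kappa_i$ with finite range such that $\kappa_i(\lambda)\to\lambda$ and $\kappa_i(\lambda)\le\lambda+1$. The counts $Q_{\kappa_i(\lambda_t)}(U_t)$ form NB processes. They converge almost surely to $X_t$ and are dominated by $Q_{\lambda_t+1}(U_t)\in L^2$. Such processes therefore give a dense subset of $\mathcal M_\phi$, and we can write
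$$z^*=\sum_{i=0}^d\alpha_iz_i,\qquad\alpha_i>0,\quad\sum_i\alpha_i=1 .$$
Here $z_0,\dots,z_d$ are affinely independent and come from NB processes whose conditional means lie in one finite set $\Lambda\subset(0,\infty)$.

*Step 2: deterministic rules.* A *rule* of length $N$ specifies $\lambda_t\in\Lambda$ as a function of $X_1,\dots,X_{t-1}$, for $t\le N$. Its *score* is $N^{-1}\sum_{t\le N-h}E\phi(X_t,\dots,X_{t+h})$. Since the means are bounded, the terms of this sum are bounded uniformly over rules.

The first $N_0$ steps of the $i$th process can be generated by choosing each $\lambda_t$ as a function of the earlier values and of an independent uniform variable. Fixing these uniform variables gives a rule. Hence $(1-h/N_0)z_i$ lies in the closed convex hull of the scores of length $N_0$. Concatenating such rules in suitable proportions gives rules of length $N$ whose scores are within $O(1/N_0)+o(1)$ of $z_i$ as $N\to\infty$. Letting $N_0$ grow slowly, we obtain rules $\pi^{i,N}$ of length $N$ whose scores converge to $z_i$.

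*Step 3: an automaton with adjustable proportions.* Choose disjoint nondegenerate compact intervals $Y_0,\dots,Y_d$ above $\max\Lambda$, with midpoints $y_i^\circ$. Put $c_i=\alpha_i/\mathrm{nb}(0;y_i^\circ)$. For $y\in\prod_iY_i$, repeat the following cycle.

> For $i=0,\dots,d$ in turn, draw one count with mean $y_i$. If it is zero, run the rule $\pi^{i,\lfloor c_iN\rfloor}$. Whenever a count is at least $K$, restart the cycle at once.

This is an automaton with a finite state set $\Sigma$, an initial state $s_0$, a transition map $\tau(s,x)$ and conditional means $\ell_y(s)$. Every state leads to $s_0$ with positive probability, so the stationary law is unique.

For fixed $N$, the probability of a restart during a cycle tends to zero as $K\to\infty$. Without restarts, the expected length of a cycle is $N\sum_ic_i\,\mathrm{nb}(0;y_i)+O(1)$. The expected sum of $\phi$ over windows starting in the cycle is $N\sum_ic_i\,\mathrm{nb}(0;y_i)z_i+o(N)$. By the renewal–reward formula, as $K\to\infty$ and then $N\to\infty$, the stationary mean of $\phi$ converges uniformly in $y$ to
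$$z(y)=\frac{\sum_ic_i\,\mathrm{nb}(0;y_i)z_i}{\sum_ic_i\,\mathrm{nb}(0;y_i)}.$$

Fix $y_0=y_0^\circ$. Since $\mathrm{nb}(0;\cdot)$ is strictly decreasing, $z$ maps $Y_1\times\dots\times Y_d$ homeomorphically onto a neighbourhood of $z^*$ in the affine hull of $\mathcal M_\phi$. By Brouwer's theorem, there is $r>0$ such that every continuous map into this hull that is uniformly within $r$ of $z$ takes the value $z^*$.

Fix $N$ and $K$ so that the error above is less than $r/3$. Then move slightly the means of the states that belong to rules, so that they become distinct and remain below all the $Y_i$. By uniqueness, the stationary law depends continuously on the means, so the total error can be kept below $2r/3$.

*Step 4: the network.* Choose disjoint compact intervals $I_s\subset(0,\infty)$ such that the interior of $I_s$ contains $\ell_y(s)$ for every $y$. Let $I\subset(0,\infty)$ be a compact interval containing all of them. Let $(\chi_s)$ be a smooth partition of unity on $I$ with $\chi_s=1$ on $I_s$. Define
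$$g_y^*(x,\lambda)=sp\Big(\sum_{s'\in\Sigma}sp^{-1}(\ell_y(s'))\,H_{s'}(x,\lambda)\Big),\qquad H_{s'}(x,\lambda)=\sum_{s:\,\tau(s,x)=s'}\chi_s(\lambda).$$
Then $g_y^*(x,\cdot)$ equals $\ell_y(\tau(s,x))$ on $I_s$. For $x\ge K$, it equals $\ell_y(s_0)$ on all of $I$.

Apply Lemma A.3 to each $H_{s'}$. For every $\epsilon>0$, this gives networks $g_y$ of the form (4.1), with weights continuous in $y$, such that $g_y-g_y^*$ and its $\lambda$-derivative are bounded by $\epsilon$ on $\mathbb N_0\times I$. For small $\epsilon$, the interval $I$ is invariant and:

- $g_y(x,\cdot)$ maps $I_s$ into $I_{\tau(s,x)}$ with Lipschitz constant $\epsilon$;
- for $x\ge K$, it maps all of $I$ into $I_{s_0}$, to within $\epsilon$ of $\ell_y(s_0)$.

*Step 5: regularity and conclusion.* The conditional mean is a Feller chain on the compact set $I$, so it has a stationary law. Counts of at least $K$ occur infinitely often in both time directions. After such a count, two recursions driven by the same data lie in the same interval $I_s$ and approach each other at rate $\epsilon$. This proves (ii) and the measurability in (i).

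For uniqueness we use a coupling of the kind in Doukhan and Neumann (2019). From any two starting values, both chains can produce the count $K$ with positive probability. As long as their later counts agree, the successive distances between their means are at most $2\epsilon,2\epsilon^2,\dots$. Under the monotone coupling, counts with means $\lambda$ and $\lambda'$ differ with probability at most $|\lambda-\lambda'|$. For $\epsilon<1/3$, the two chains are therefore asymptotic with positive probability. Two distinct ergodic laws would give different almost sure time averages of some continuous function, which is now impossible. Hence the stationary law is unique and ergodic, and the model is regular.

By uniqueness and compactness, the stationary mean $z_\epsilon(y)$ of $\phi$ is continuous in $y$. It belongs to $\mathcal M_\phi$. In the stationary solution, $\lambda_t\in I_{s_t}$ for states that satisfy $s_{t+1}=\tau(s_t,X_t)$ and $|\lambda_t-\ell_y(s_t)|\le\epsilon$. If $\epsilon\to0$ and $y\to\bar y$, every limit law of $(s_t,X_t)$ is thus the stationary law of the automaton at $\bar y$. So $z_\epsilon$ is uniformly within $r$ of $z$ for small $\epsilon$. By Step 3, it takes the value $z^*$. ∎

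**Remark 4.1.** Let $\phi$ consist of indicators of finitely many count patterns. The relative interior of a convex set is dense in it. Hence the counts of every NB process are a limit, in finite-dimensional distributions, of regular neural models of order (1,1). Further lags, latent intensities and seasonal phases do not enlarge the closure of this class.

## 5. The range of autocorrelation

**Definition 5.1.** An ACF $\rho$ is *attainable* with dispersion parameter $n$ if, for every $h$, some regular neural NB-INGARCH(1,1) model with this $n$ has autocorrelations exactly $\rho(1),\dots,\rho(h)$. Let $n^*(\rho)$ be the infimum of the finite $n$ for which this holds, with $\inf\emptyset=\infty$.

**Theorem 5.1.** *Let $\rho$ be the ACF of a real stationary sequence, with $F$ and $f$ as in Section 2.1.*

*(i) Suppose that $f\ge\varepsilon w$ for an admissible $w$ and some $\varepsilon\in(0,1]$, and let $1/n+1/\mu\le\varepsilon/(128C_0)$. Then $\rho$ is, at all lags, the ACF of an NB process with parameters $n$ and $\mu$. It is also attainable with dispersion parameter $n$, by models with mean $\mu$. In particular, $n^*(\rho)\le128C_0/\varepsilon$.*

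*(ii) Suppose that $\rho$ is a pointwise limit of ACFs of NB processes with a fixed $n<\infty$, as holds when $\rho$ is attainable with this $n$. Then $\sigma^2(\rho)\ge1/(n+1)$, and $F$ satisfies (2.2).*

*(iii) Among ACFs with a Hölder continuous spectral density, the condition $\log f\in L^r$ implies $n^*(\rho)<\infty$ if $r>2$. It does not if $r<2$.*

*Proof.* (i) The measure $A=F/64$ satisfies $A\ge2C_0\nu w\,m$ and $A(\mathbb T)=1/64$. Theorem 3.1 gives the first assertion.

The hypotheses of that theorem remain true if $\mu$ is changed slightly and $A$ is replaced by $A+Pw\,m$, where $P$ is a sufficiently small cosine polynomial of degree at most $h$. The matrix with entries $\int\cos(k\omega)\cos(l\omega)\,w\,dm$, $0\le k,l\le h$, is positive definite. These perturbations therefore cover a neighbourhood of the vector
$$(EX_0,\ EX_0^2,\ EX_0X_1,\ \dots,\ EX_0X_h).$$
This vector is thus an interior point of the corresponding set $\mathcal M_\phi$, and Theorem 4.1 applies.

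(ii) By Theorem 2.1, every linear predictor with finitely many terms has relative error variance at least $1/(n+1)$. This property passes to the limit. The spectral measures converge weakly and $[-\eta,\eta]$ is closed, so (2.2) also passes to the limit.

(iii) If $r>2$, apply (i) with $w=\min\{f,1\}$ and $\varepsilon=1$. If $r<2$, choose $a\in(1/2,1/r)$ and take $f$ proportional to $\exp(-|\omega|^{-a})$. This density is Lipschitz, and $\log f\in L^r$. But $F([-\eta,\eta])\le C\exp(-\eta^{-a})$, which violates (2.2) for every $n$. ∎

**Example 5.1 (ARMA autocorrelations).** An ARMA$(p,q)$ density can be written as
$$f(\omega)=\sigma^2(\rho)\,\frac{|\theta(e^{i\omega})|^2}{|\varphi(e^{i\omega})|^2},$$
where both polynomials have constant term one and no zeros in the open unit disc. Zeros of $\theta$ on the circle are allowed.

Take $w=4^{-q}|\theta|^2$. Then $w\le1$, and $w$ has Lipschitz constant at most $q$ by Bernstein's inequality. For $|a|\le1$ we have $|1-ae^{i\omega}|\ge\frac12|1-e^{i(\omega+\arg a)}|$, so $\|\log w\|_3\le Cq$. Finally, $|\varphi|^2\le4^p$ gives $f\ge4^{-p}\sigma^2(\rho)w$. Theorem 5.1 now yields
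$$\frac1{\sigma^2(\rho)}\le n^*(\rho)+1\le\frac{C_{p,q}}{\sigma^2(\rho)},$$
uniformly in the coefficients. Whatever their signs, $n^*(\rho)+1$ is comparable to the ratio of the variance to the innovation variance.

**Example 5.2 (Long memory and seasonality).** An ARFIMA density with memory parameter $d\in(-1/2,1/2)$ is bounded below by a multiple of $|1-e^{i\omega}|^{2|d|}|\theta(e^{i\omega})|^2$, which is admissible after scaling. Its ACF therefore has $n^*(\rho)<\infty$. Theorem 5.1(i) puts no restriction on the singular part of $F$, so spectral atoms at seasonal frequencies may be added.

**Example 5.3 (The threshold).** Let $f$ be proportional to $\exp(-|\omega|^{-a})$. A Gaussian series with this spectrum has nondegenerate innovations exactly when $a<1$. By Theorem 5.1, $n^*(\rho)$ is finite for $a<1/2$ and infinite for $a>1/2$. In the latter case, Remark 2.2 shows that no conditionally Poisson process has this ACF either.

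## 6. Conclusion

The finite-lag moments of neural NB-INGARCH(1,1) models fill the relative interior of the set permitted by the negative binomial conditional distribution. The remaining limits on autocorrelation therefore come from that distribution. It allows every ARMA and ARFIMA autocorrelation function once $n$ is large enough. It also imposes a spectral lower bound, which moves the critical integrability exponent of $\log f$ from $1$ to $2$.

Some questions remain open. The borderline case $a=1/2$ in Example 5.3 is not decided, and we do not know whether the Hölder assumption can be dropped. The process that matches all lags at once is not shown to be ergodic. The networks in Theorem 4.1 may be very wide, and we give no bound on the number of hidden neurons.

## References

Andrews, D. K. and Balakrishna, N. (2025). Softplus and neural architectures for enhanced negative binomial INGARCH modeling. arXiv:2501.10655.

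Bohr, H. (1914). A theorem concerning power series. *Proceedings of the London Mathematical Society* (2), 13.

Borichev, A., Sodin, M. and Weiss, B. (2018). Spectra of stationary processes on $\mathbb Z$. In *50 Years with Hardy Spaces*. Birkhäuser.

Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. *Journal of Applied Probability*, 56.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. *Journal of Time Series Analysis*, 27.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56.

Havin, V. P. and Shamoyan, F. A. (1970). Analytic functions with a Lipschitzian modulus of the boundary values. *Zapiski Nauchnykh Seminarov LOMI*, 19.

Huang, H.-H. (2026). Deep negative binomial autoregression for sparse spatio-temporal counts: estimation and predictive distribution bounds. arXiv:2611.29207.

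Jahn, M. (2023). Artificial neural networks and time series of counts: a class of nonlinear INGARCH models. arXiv:2304.01025.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *Journal of the American Statistical Association*, 118.

Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 28.

Kong, J. and Lund, R. (2023). Poisson count time series. arXiv:2310.10798.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Omlin, C. W. and Giles, C. L. (1996). Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43.

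Weiß, C. H. and Zhu, F. (2024). Tobit models for count time series. arXiv:2403.00224.

Weiß, C. H., Zhu, F. and Hoshiyar, A. (2022). Softplus INGARCH models. *Statistica Sinica*, 32.

Zeger, S. L. (1988). A regression model for time series of counts. *Biometrika*, 75.

Zhu, F. (2011). A negative binomial integer-valued GARCH model. *Journal of Time Series Analysis*, 32.

## Appendix A. Some auxiliary results

**Lemma A.1.** *Fix $n$ and a compact interval $I\subset[0,\infty)$. The laws of NB processes with $\lambda_t\in I$ form a convex, weakly compact set on which all joint moments are continuous. Suppose that a sequence $(X_t,\lambda_t)_{t\ge1}$, not necessarily stationary, has $\lambda_t\in I$ and the conditional laws of Definition 2.1. Then the averages of its shifted laws have a subsequence that converges, with all moments, to an NB process.*

*Proof.* The counts have uniformly bounded moments of every order. This gives tightness and uniform integrability. The conditional law is characterized by the identities
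$$E[V\,\mathbf 1\{X_t=x\}]=E[V\,\mathrm{nb}(x;\lambda_t)],$$
where $V$ is a bounded continuous function of $\lambda_t$ and finitely many earlier coordinates. These identities are preserved by mixtures and weak limits. A limit of averages of shifts is stationary, and it extends to a process indexed by $\mathbb Z$. ∎

**Lemma A.2.** *Let $\nu=1/n+1/\mu\le1$. Suppose that, given the past, $X_t\sim NB(n,\lambda_t)$ with $\lambda_t\le2\mu$, and put $e_t=(X_t-\lambda_t)/\mu$. Then, with absolute constants,*
$$Ee_t^4\le C\nu^2,\qquad P(|e_t|>b)\le2\exp\{-c\min(b,b^2)/\nu\}\quad(b>0).$$
*Let $d_t=e_t\mathbf 1_{D_t}-E_{t-1}[e_t\mathbf 1_{D_t}]$ for adapted events $D_t$. If finitely many constants $a_t$ satisfy $\max_t|a_t|\le B'$ and $\sum_ta_t^2\le B'$, then for $0<\delta\le1$,*
$$P\Big(\Big|\sum_ta_td_t\Big|>\delta\Big)\le2\exp\Big(-\frac{\delta^2}{256\,\nu B'}\Big).$$

*Proof.* The cumulant generating function of $NB(n,\lambda)$ is $-n\log\{1-\lambda(e^s-1)/n\}$, with the usual limit when $n=\infty$. For $|s|\le1$ we have $|e^s-1|\le2|s|$ and $e^s-1-s\le s^2$. For $|a|\le1/2$ we have $-\log(1-a)\le a+a^2$. Taking $s=u/\mu$ gives
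$$E_{t-1}e^{ue_t}\le e^{16\nu u^2},\qquad|u|\le1/(8\nu).$$
The choice $u=\pm1/(8\sqrt\nu)$ gives the moment bound, and Chernoff's inequality gives the tail bound.

By symmetrization and the convexity of $\cosh$,
$$E_{t-1}e^{ud_t}\le E_{t-1}\cosh(2ue_t\mathbf 1_{D_t})\le E_{t-1}\cosh(2ue_t)\le e^{64\nu u^2},\qquad|u|\le1/(16\nu).$$
Iterating this bound over $t$ and applying Chernoff's inequality with parameter $\delta/(128\nu B')$ proves the last assertion. ∎

**Lemma A.3.** *Let $I$ be a compact interval. Let $H:\mathbb N_0\times I\to\mathbb R$ be smooth in $\lambda$ and constant on $\{x\ge K\}\times I$. Then finite linear combinations of functions $\mathrm{sig}(a+bx+c\lambda)$ approximate $H$, together with its $\lambda$-derivative, uniformly on $\mathbb N_0\times I$.*

*Proof.* The points $e^{-x}$ with $x<K$ are finitely many and lie outside $[0,e^{-K}]$. Hence $H(x,\lambda)=\widetilde H(e^{-x},e^\lambda)$ for a smooth function $\widetilde H$ on a compact rectangle. Polynomials approximate $\widetilde H$ in $C^1$, so it suffices to treat $e^{-ix+l\lambda}$ for integers $i,l\ge0$. The exponent $u=-ix+l\lambda$ is bounded above on $\mathbb N_0\times I$. As $a\to\infty$,
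$$e^a\,\mathrm{sig}(u-a)=\frac{e^u}{1+e^{u-a}}$$
converges to $e^u$, together with its derivative, uniformly for $u$ bounded above. ∎
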